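\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\head}[1]{\vskip2mm\noindent\textbf{\underline{#1:}}}

\title{The maximum probability of sums of bounded ultra log-concave random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}\noindent
Let $X$ be ultra log-concave with mean $\mu>0$, and let $Z$ be Poisson with the same mean. The inequality
$$\max_n \PP\{X=n\}\geq \max_n \PP\{Z=n\}$$
holds for integer $\mu$ by a theorem of Jakimiuk et al.\ (2024), and Aravinda (2025) found counterexamples with $1<\mu<2$. We prove that it holds for all finite sums of independent ultra log-concave variables with values in $\{0,\dots,N\}$ and total mean $\mu$ if and only if $\mu\leq(1+\frac1N)\lfloor\mu\rfloor$. In particular, it holds for such sums whenever $\mu\geq N$, and this threshold is optimal. The case $N=1$ covers every Bernoulli sum with mean at least $1$.
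\end{abstract}

\section{Introduction}

Let $X$ take values in $\{0,1,2,\dots\}$ and have mass function $p$. We call $X$ \textit{ultra log-concave} (ULC) if its support has no gaps and the sequence $n!\,p(n)$ is log-concave, that is,
$$n\,p(n)^2\geq (n+1)\,p(n-1)\,p(n+1)\qquad\text{for } n\geq1.$$
This class, which appears in Pemantle's work on negative dependence \cite{Pem}, is preserved by independent sums \cite{W,L}. The Poisson laws give equality for every $n$, and they are often extremal. For instance, they have the largest Shannon entropy for a given mean \cite{J}.
\vskip2mm
For the maximum probability, Jakimiuk, Murawski, Nayar and S{\l}obodianiuk obtained the following comparison \cite[Theorem 2]{JMNS}.

\begin{theorem}\label{thm:JMNS}
Let $X$ be ULC and $Z\sim\mathrm{Pois}(\EE[X])$. If $\EE[X]$ is an integer, then
\begin{equation}\label{main}
\max_n \PP\{X=n\}\geq \max_n \PP\{Z=n\}.
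\end{equation}
\end{theorem}

For Bernoulli sums with integer mean, this goes back to Hoeffding \cite{H}. Aravinda \cite{A} took up the suggestion of Jakimiuk et al.\ that $\EE[X]\geq1$ might suffice. He refuted it with truncated Poisson laws whose means lie in $(1,2)$. He also observed that (\ref{main}) holds strictly for zero-truncated Poisson laws, and for binomial laws of mean at least $1$. For a general mean $\mu$, the variance bound in \cite{BMM} gives $\max_n p(n)\geq(1+12\mu)^{-1/2}$, which for large $\mu$ misses (\ref{main}) by a constant factor. For Bernoulli sums, see also \cite{D} on the location of the mode, and \cite{BCV,DW} for upper bounds on the point probabilities.
\vskip2mm
Binomial laws are sums of $\{0,1\}$-valued variables, while each counterexample of \cite{A} is a single variable with a longer range. We show that the range of the summands determines the means for which (\ref{main}) is guaranteed. Let $\cS_N$ be the class of finite sums of independent ULC random variables with values in $\{0,1,\dots,N\}$. The number of summands is arbitrary, and their laws may differ.

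\begin{theorem}\label{thm:main}
Let $N\geq1$ be an integer and $\mu>0$. Inequality (\ref{main}) holds for every $X\in\cS_N$ with $\EE[X]=\mu$ if and only if
\begin{equation}\label{cond}
\mu\leq\Big(1+\frac1N\Big)\lfloor\mu\rfloor,\qquad\text{that is,}\qquad
\mu\in[N,\infty)\cup\bigcup_{m=1}^{N-1}\Big[m,\,m+\frac mN\Big].
\end{equation}
\end{theorem}

Under (\ref{cond}) the bound cannot be improved, since $\mathrm{Bin}(n,\mu/n)$ belongs to $\cS_N$ and tends to $\mathrm{Pois}(\mu)$. As $N$ grows, the set in (\ref{cond}) decreases from $[1,\infty)$ to the positive integers of Theorem \ref{thm:JMNS}.
\vskip2mm
For means at least $N$ we can allow Poisson tails. Let $\cT_N$ be the class of finite sums of independent ULC variables whose mass functions $p_i$ satisfy, for some $\rho_i\geq0$,
$$p_i(n)=p_i(N)\,\frac{N!}{n!}\,\rho_i^{\,n-N}\qquad\text{for all } n>N.$$
Then $\cS_N\subset\cT_N\subset\cT_{N+1}$.

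\begin{theorem}\label{thm:tail}
Let $N\geq1$. Inequality (\ref{main}) holds for every $X\in\cT_N$ with $\EE[X]\geq N$.
\end{theorem}

The threshold is optimal, because (\ref{cond}) fails throughout $(N-\frac1N,N)$.

\begin{remark} The smallest values of $N$ give familiar classes.
\begin{enumerate}
\item \textbf{Bernoulli sums.} The class $\cS_1$ consists of the laws whose generating function is a polynomial with only real zeros. For these, $\EE[X]\geq1$ does suffice for (\ref{main}). We are not aware of an earlier proof of this case.
\item \textbf{Zero-truncated Poisson summands.} The class $\cT_1$ contains all independent sums of Bernoulli, Poisson and zero-truncated Poisson variables. Apart from strictness, Theorem \ref{thm:tail} thus extends both positive examples of \cite{A}.
\item \textbf{Zeros in a sector.} By factoring over $\mathbb{R}$, the class $\cS_2$ consists of the laws whose generating function is a polynomial with all zeros in $\{|\mathrm{Im}\,z|\leq-\mathrm{Re}\,z\}$. The means in (\ref{cond}) are $[1,\frac32]\cup[2,\infty)$. A counterexample in the gap is $(2+2z+z^2)^2/25$, with mean $\frac85$ and maximum probability $0.32<\frac85e^{-8/5}=0.323\ldots$
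\end{enumerate}
\end{remark}

In terms of the min-entropy $H_\infty(X)=-\log\max_n p(n)$, Theorem \ref{thm:main} says that the supremum of $H_\infty$ over the members of $\cS_N$ with mean $\mu$ equals $H_\infty(Z)$ exactly under (\ref{cond}). For $N=1$, this is a counterpart of Harremo\"es's theorem on the Shannon entropy of Bernoulli sums \cite{Har}.

\section{An example: sums of ultra log-affine variables}

We first show that (\ref{cond}) is necessary. The summands are the truncated Poisson (or ultra log-affine) variables used in \cite{A}, but we take many of them, each with a small parameter.

Throughout, $q_x(n)=e^{-x}x^n/n!$. Thus $\max_n q_x(n)=q_x(\lfloor x\rfloor)$, and
\begin{equation}\label{logq}
\log\frac{q_a(m)}{q_x(m)}=\int_a^x\Big(1-\frac mz\Big)\,dz.
\end{equation}

\begin{ex}\label{ex}
Suppose that $\mu>(1+\frac1N)\lfloor\mu\rfloor$. Let $X$ be the sum of $n$ independent $\mathrm{Pois}(x)$ variables, each conditioned to be at most $N$, with $x$ chosen so that $\EE[X]=\mu$. Then $X$ violates (\ref{main}) for all large $n$.
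\end{ex}

\begin{proof}
Let $m=\lfloor\mu\rfloor$. The hypothesis gives $m<\mu$ and $m+1\leq N$. Put
$$e^{-\eta}=\sum_{j\leq N}q_x(j),\qquad B=e^{\eta}q_x(N),\qquad \lambda=nx.$$
Each summand has mean $x(1-B)$, so $\mu=\lambda(1-B)$. As $n\to\infty$ we have $x\to0$, $B\sim x^N/N!$, $\eta\sim xB/(N+1)$ and $\lambda\to\mu$.

For $j\leq N$, the truncation does not restrict the ways of reaching the total $j$, so $p(j)=e^{n\eta}q_\lambda(j)$. For large $n$ we have $m<\lambda<m+1$. Since $p$ is log-concave and $m+1\leq N$, its maximum is then $p(m)$. Finally,
$$\log\frac{p(m)}{q_\mu(m)}=n\eta-\lambda B-m\log(1-B)=B\Big(m-\frac{N\mu}{N+1}+o(1)\Big)<0.\qedhere$$
\end{proof}

\section{The lower bound: means at least $N$}\label{sec:large}

For a ULC variable $X$ with $p(0)>0$, write $\mu=\EE[X]$, $G(t)=\EE[t^X]$ and
$$r(n)=\frac{(n+1)\,p(n+1)}{p(n)},$$
with $r(n)=0$ outside the support. We call $r$ the \textit{ratio function}. Up to normalization, it is the scaled score of \cite{KHJ,J}. It is nonincreasing, and $\EE[r(X)]=\mu$. Conversely, every nonincreasing sequence $r\geq0$ defines a ULC law, with $p(n)$ proportional to $r(0)\cdots r(n-1)/n!$. The condition on a summand in $\cT_N$ says that its ratio function is constant for $n\geq N$.

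By Chebyshev's inequality we mean that two monotone functions of a random variable have nonnegative covariance if they are monotone in the same direction, and nonpositive covariance otherwise.

Fix an integer $m\geq1$. We begin with three facts.

\head{Fact I} Let $X$ be ULC with $p(0)>0$ and $\mu\geq m$. If $\mu=m$ or $r(m)\leq\mu$, then $p(m)\geq q_\mu(m)$.

\begin{proof}
The function $\phi=\log(p/q_\mu)$, interpolated linearly between the points of the support, is concave. By Jensen's inequality and the nonnegativity of relative entropy, $\phi(\mu)\geq\EE[\phi(X)]\geq0$. This settles the case $\mu=m$, which is the result of \cite{JMNS}. If $r(m)\leq\mu$, then $\phi$ is nonincreasing to the right of $m$, so $\phi(m)\geq\phi(\mu)$.
\end{proof}

For $t>0$, the \textit{tilt} $X_t$ has mass function $p_t(n)=t^np(n)/G(t)$ and ratio function $tr$. Its mean $\mu_t$ increases with $t$. Tilting a sum tilts each summand, so $\cS_N$ and $\cT_N$ are closed under tilting.

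\head{Fact II} The ratio $p_t(m)/q_{\mu_t}(m)$ is nonincreasing in $t$ as long as $\mu_t\geq m$.

\begin{proof}
Let $\sigma_t^2$ be the variance of $X_t$. Then $t\frac{d}{dt}\mu_t=\sigma_t^2$ and
\begin{equation}\label{tilt}
t\,\frac{d}{dt}\log p_t(n)=n-\mu_t.
\end{equation}
Hence $t\frac d{dt}\log\big(p_t(m)/q_{\mu_t}(m)\big)=(m-\mu_t)(1-\sigma_t^2/\mu_t)$. It remains to note that $\sigma_t^2-\mu_t=\mathrm{Cov}(X_t,tr(X_t))\leq0$.
\end{proof}

Call a ULC variable \textit{$m$-deficient} if
$$p(0)>0,\qquad \mu\geq m,\qquad r(m)\leq m+1,\qquad p(m)<q_\mu(m).$$
By Fact I, such a variable satisfies $m<\mu<r(m)\leq m+1$.

\head{Fact III} Suppose that a member $X$ of $\cS_N$ or $\cT_N$ violates (\ref{main}), and $\lfloor\mu\rfloor=m$. Then the same class contains an $m$-deficient variable with mean at most $\mu$.

\begin{proof}
By Theorem \ref{thm:JMNS}, $\mu>m$. If the support of a summand starts at $k>0$, give each $n<k$ the mass $\varepsilon^{k-n}p_i(k)\,k!/n!$ and renormalize. This lowers the mean. For small $\varepsilon$, it preserves the class, the integer part of the mean, and the violation of (\ref{main}). So we may assume that $p(0)>0$.

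If $r(m)\leq m+1$, then $X$ is $m$-deficient. Otherwise, decrease $t$ from $1$ until $tr(m)=m+1$ or $\mu_t=m$. By (\ref{tilt}) and (\ref{logq}), at that point
$$p_t(m)\leq p_t(m+1)\leq p(m+1)<q_\mu(m)\leq q_{\mu_t}(m).$$
Fact I excludes $\mu_t=m$. Thus $tr(m)=m+1$, and $X_t$ is $m$-deficient.
\end{proof}

Since $\cT_N\subset\cT_m$ for $N\leq m$, Theorem \ref{thm:tail} follows from Fact III and the next proposition.

\begin{prop}\label{prop:A}
No member of $\cT_m$ is $m$-deficient.
\end{prop}

The main tool is the following inequality, proved in Section \ref{sec:shift}. It limits how far out in the tail a member of $\cT_\ell$ can depart from a Poisson law.

\begin{lemma}\label{lem:shift}
Let $\ell\geq1$, and let $X\in\cT_\ell$ have summands with full support $\{0,1,2,\dots\}$. Put
$$D_\ell=\sum_{n\geq\ell}\big(r(\ell-1)-r(n)\big)p(n).$$
Then, for every nonincreasing $f\geq0$,
$$\sum_{n\geq\ell}\big(r(\ell-1)-r(n)\big)\,p(n)f(n)\geq D_\ell\,\EE[f(X+\ell)].$$
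\end{lemma}

We also use a function familiar from the Stein--Chen method \cite{C},
$$\chi_x(\alpha)=\int_0^1t^\alpha e^{x(1-t)}\,dt.$$
It is increasing in $x$, and decreasing and convex in $\alpha$. Expanding the exponential shows that, for integers $n\geq0$,
\begin{equation}\label{chi}
x\,q_x(n)\,\chi_x(n)=\sum_{j>n}q_x(j).
\end{equation}
Differentiating $t^{\alpha+1}e^{x(1-t)}$ gives
$$1=\int_0^1\big(\alpha+1-x+x(1-t)\big)\,(te^{1-t})^x\,t^{\alpha-x}\,dt.$$
The function $te^{1-t}$ increases on $[0,1]$, so Chebyshev's inequality with the weight $t^{\alpha-x}$ yields
\begin{equation}\label{chibound}
\frac1{\chi_x(\alpha)}\leq\alpha+1-x+\frac{x}{\alpha+2-x}\qquad\text{for }\alpha\geq x>0.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:A}]
Suppose that $X\in\cT_m$ is $m$-deficient. By Fact II, we may tilt it so that $r(m)=m+1$. We may also assume that the summands have full support. Indeed, replace each of their ratio functions $r_i$ by $\max\{r_i,\varepsilon\}$, and tilt again to restore $r(m)=m+1$. For small $\varepsilon$, the strict inequalities $\mu>m$ and $p(m)<q_\mu(m)$ persist. Write
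$$\lambda=m+1,\qquad \Lambda=r(m-1),\qquad \delta=\lambda-\mu\in(0,1),\qquad \gamma=\Lambda-\lambda\geq0.$$
We reach a contradiction in each of three cases.

\head{Case I} $m\geq2$ and $\gamma\geq\delta$, or $m=1$ and $\gamma\geq5\delta$.

Let $q=q_\lambda$, $c=p(m)/q(m)$ and $h=p/(cq)$. Since $h(n+1)/h(n)=r(n)/\lambda$, we have $h\leq1$ and $h(m)=h(m+1)=1$. So $R=cq-p$ is nonnegative, with total mass $c-1$.

For $n>m$, write $1-h(n)=\sum_{m<j<n}(h(j)-h(j+1))$. Using (\ref{chi}), Lemma \ref{lem:shift} with $\ell=m+1$, and Jensen's inequality, we obtain
\begin{align*}
\sum_{n>m}R(n)&=\sum_{j>m}(\lambda-r(j))\,p(j)\,\chi_\lambda(j)\\
&\geq D_{m+1}\,\EE[\chi_\lambda(X+\lambda)]\geq D_{m+1}\,\chi_\lambda(2\lambda).
\end{align*}
Moreover, $(r(n)-\lambda)p(n)=\lambda R(n)-(n+1)R(n+1)$ and $R(m)=0$, so
$$D_{m+1}=\delta+\sum_{n<m}(r(n)-\lambda)\,p(n)=\delta+\sum_{n<m}(\lambda-n)R(n).$$
Hence, for any $K\geq1/\chi_\lambda(2\lambda)$,
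\begin{equation}\label{first}
K(c-1)\geq\delta+\sum_{n<m}(K+\lambda-n)R(n).
\end{equation}

The function $x\mapsto q_x(m)$ has second derivative $q_x(m)((x-m)^2-m)/x^2$, so it is concave on $[m,\lambda]$. Its tangent at $\lambda$ gives $p(m)<q_\mu(m)\leq(1+\delta/\lambda)\,q(m)$. Thus $1/c>s$, where $s=\lambda/(\lambda+\delta)$. Dividing (\ref{first}) by $c$ and using $\delta s=\lambda(1-s)$, we get
\begin{equation}\label{second}
K-\lambda>\sum_{n<m}(K+\lambda-n)\,q(n)\,\frac{1-h(n)}{1-s}.
\end{equation}
Here $h(m-j)\leq(\lambda/\Lambda)^j$, and by (\ref{chibound}) any $K\geq\lambda+1+\frac\lambda{\lambda+2}$ is allowed. If $m\geq2$, then $\lambda/\Lambda\leq s$. So the last fraction in (\ref{second}) is at least $1$ for $n=m-1$, and at least $1+s\geq\frac74$ for $n=m-2$.
\begin{itemize}
\item For $m=1$, take $K=\frac72$. The fraction is at least $\frac{5(2+\delta)}{2+5\delta}\geq\frac{15}7$, so (\ref{second}) gives $\frac32>\frac{11}2\cdot\frac{15}7\,e^{-2}=1.59\ldots$
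\item For $m=2$, take $K=4.6$. Then (\ref{second}) gives $1.6>(6.6\cdot3+7.6\cdot\frac74)\,e^{-3}=1.64\ldots$
\item For $m\geq3$, take $K=\lambda+2$. By Stirling's bound, $q(m)=q(\lambda)\geq1/(e\sqrt\lambda)$. Also $q(m-1)\geq\frac34q(m)$ and $q(m-2)\geq\frac38q(m)$. So (\ref{second}) gives
$$2>\Big(\frac34+\frac38\cdot\frac74\Big)\frac{\lambda+4}{e\sqrt\lambda}\geq\frac{45}{8e}=2.06\ldots$$
\end{itemize}
All three conclusions are false.

\head{Case II} $m=1$ and $\gamma\leq5\delta$.

A summand with generating function $G_i$, and with $r_i(n)=\rho_i$ for $n\geq1$, has $G_i'(t)=p_i(1)e^{\rho_it}$. Therefore
$$\frac{G_i(t)}{G_i'(t)}=\frac1{\rho_i}-\Big(\frac1{\rho_i}-\frac1{r_i(0)}\Big)e^{-\rho_it},$$
which is positive and concave on $[0,1]$. The map $(v_i)\mapsto(\sum_i1/v_i)^{-1}$ is concave and increasing for positive $v_i$, so $G/G'$ is concave too. It equals $1/\Lambda$ at $0$ and $1/\mu$ at $1$. With $u=\log(\Lambda/\mu)>0$, comparison with the chord gives
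$$-\log p(0)=\int_0^1\frac{G'}{G}\,dt\leq\frac{\mu u}{1-e^{-u}}\leq\mu\Big(1+\frac u2+\frac{u^2}{12}\Big).$$
The last step is the inequality $y\coth y\leq1+y^2/3$ at $y=u/2$. Since $p(1)=\Lambda p(0)$, $\mu=2-\delta$ and $\mu u\leq\Lambda-\mu\leq6\delta$, we find
$$\log\frac{p(1)}{q_\mu(1)}=u+\mu+\log p(0)\geq\frac u{12}\,(6\delta-\mu u)\geq0.$$
This contradicts deficiency.

\head{Case III} $m\geq2$ and $\gamma\leq\delta$.

This time we compare $p$ with $q_\Lambda$. Let $b=p(m)/q_\Lambda(m)$ and $D=\Lambda-\mu$, so that $0<D\leq1+\gamma\leq2$. Since $\mu+\Lambda\leq2\lambda$ and the integrand in (\ref{logq}) is concave,
$$\log\frac{q_\mu(m)}{q_\Lambda(m)}\leq D\Big(1-\frac{2m}{\mu+\Lambda}\Big)\leq\frac D\lambda.$$
For a contradiction, it therefore suffices to prove that $b\geq e^{D/\lambda}$.

The numbers $L_n=bq_\Lambda(n)-p(n)$ are nonnegative, and they vanish at $n=m-1$ and $n=m$. Put
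$$L(t)=\sum_{n\leq m-2}L_nt^n,\qquad H=G+L.$$
The coefficients of $H$ agree with $bq_\Lambda$ up to index $m$. Hence $H(0)=be^{-\Lambda}$ and
$$\Lambda H(t)-H'(t)=\sum_{n\geq m}(\Lambda-r(n))\,p(n)\,t^n\geq D_m\,t^mG(t)\qquad\text{for } 0\leq t\leq1,$$
by Lemma \ref{lem:shift} with $\ell=m$. At $t=1$, the equality gives $D_m=D+\sum_{n\leq m-2}(\Lambda-n)L_n$. Now let
$$V(t)=\exp\Big(\Lambda(1-t)-\frac D\lambda\,(1-t^{m+1})\Big),$$
so that $V'=(Dt^m-\Lambda)V\leq0$. Then
$$-(VH)'\geq t^mV\big((D_m-D)\,G-DL\big).$$
Integrating over $[0,1]$, we obtain
\begin{equation}\label{third}
be^{-D/\lambda}\geq1+\sum_{n\leq m-2}L_n\big(1+(\Lambda-n)I-J_n\big),
\end{equation}
where $I=\int_0^1t^mVG\,dt$ and $J_n=D\int_0^1t^{m+n}V\,dt$. We check that each term of the sum is nonnegative.

First, $G(t)\geq t^\mu$ by Jensen's inequality, and $V(t)\geq e^{\mu(1-t)}$. Since $\mu\leq\lambda$, this gives $VG\geq(te^{1-t})^\lambda$. By (\ref{chibound}),
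$$I\geq\chi_\lambda(2\lambda-1)\geq\frac1{m+2}.$$
Second, $V(t)\leq e^{(\Lambda-D/\lambda)(1-t)}$, and $De^{-D(1-t)/\lambda}$ increases with $D$ for $D\leq\lambda$. Replacing $D$ by $1+\gamma\leq2$, we get
$$J_0\leq(1+\gamma)\,\chi_{\Lambda-(1+\gamma)/\lambda}(m)\leq(1+\gamma)\,\chi_{m+2m/(m+1)}(m).$$
The last factor is less than $1$. Indeed, (\ref{chi}) gives $\chi_{10/3}(2)=0.979\ldots$ and $\chi_{9/2}(3)=0.866\ldots$, and for $m\geq4$ the factor is at most
$$\int_0^1(te^{1-t})^m\,e^{2(1-t)}\,dt\leq\chi_6(4)=0.890\ldots$$
Thus $J_0\leq1+\gamma\leq1+\Lambda/(m+2)$. Since $V$ is decreasing, Chebyshev's inequality with the weight $t^m$ gives, for $n\leq m-2$,
\begin{align*}
J_n\leq\Big(1-\frac n{m+n+1}\Big)J_0&\leq\Big(1-\frac n{m+2+\Lambda}\Big)\frac{m+2+\Lambda}{m+2}\\
&=1+\frac{\Lambda-n}{m+2}\leq1+(\Lambda-n)I.
\end{align*}
So (\ref{third}) yields $b\geq e^{D/\lambda}$, as required.
\end{proof}

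\subsection{A Shift Inequality}\label{sec:shift}

We now prove Lemma \ref{lem:shift}. Define
$$\omega(n)=\big(r(\ell-1)-r(n+\ell)\big)\,\frac{p(n+\ell)}{p(n)}\qquad\text{for }n\geq0.$$
The lemma states that $\EE[\omega(X)f(X+\ell)]\geq\EE[\omega(X)]\,\EE[f(X+\ell)]$. By Chebyshev's inequality, it is enough to show that $\omega$ is nonincreasing. For a single summand, $r(n+\ell)$ is constant, and this follows from the log-concavity of $p$. So let $X=\sum_iX_i$ have at least two summands. We need one more fact.

\head{Fact IV} Let $w$ be a ULC mass function with full support, and let $a\geq1$ be an integer. Then
$$d_a(n)=\frac1{w(n)}\Big(\frac{w(n+a)}{w(a-1)}-\frac{w(n+a+1)}{w(a)}\Big)$$
is nonnegative and nonincreasing in $n\geq0$.

\begin{proof}
Let $\tau_n=w(n+1)/w(n)$. Since $(n+1)\tau_n$ is nonincreasing,
$$\frac1{\tau_n}+\frac1{\tau_{a-1}}\leq\frac{(n+1)+a}{(n+a+1)\,\tau_{n+a}}=\frac1{\tau_{n+a}}.$$
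Equivalently, $\tau_{n+a}\tau_{a-1}/\tau_n\leq\tau_{a-1}-\tau_{n+a}$. Therefore
\begin{align*}
0\leq w(a)\,d_a(n+1)&=\frac{w(n+a)}{w(n)}\,\frac{\tau_{n+a}}{\tau_n}\,(\tau_{a-1}-\tau_{n+a+1})\\
&\leq\frac{w(n+a)}{w(n)}\,(\tau_{a-1}-\tau_{n+a})=w(a)\,d_a(n).\qedhere
\end{align*}
\end{proof}

The product rule for $G=\prod_iG_i$ gives the projection identity of \cite{KHJ},
$$r(n)=\sum_i\EE[r_i(X_i)\mid X=n].$$
Each $r_i$ is nonincreasing and constant from $\ell$ on. So $r_i(0)-r_i(j)$ is a nonnegative combination of the indicators of $\{j\geq k\}$ with $1\leq k\leq\ell$. Fix such a $k$ and a summand $Y$, and put $T(n)=\PP\{Y\geq k\mid X=n\}$. It suffices to show that
\begin{equation}\label{piece}
\big(T(n+\ell)-T(\ell-1)\big)\,\frac{p(n+\ell)\,p(\ell-1)}{p(n)}
\end{equation}
is nonincreasing in $n$.

Let $y$ and $w$ be the mass functions of $Y$ and $X-Y$, with $w=0$ on the negative integers. Both are ULC with full support. Since $w$ is log-concave, the law of $Y$ given $X=n$ increases with $n$ in the likelihood ratio order (compare \cite{E}). Consequently, both
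\begin{equation}\label{efron}
\frac{w(n)}{p(n)}=\frac{\PP\{Y=0\mid X=n\}}{y(0)}\qquad\text{and}\qquad \EE\Big[\frac{y(Y+\ell)}{y(Y)}\ \Big|\ X=n\Big]
\end{equation}
are nonincreasing in $n$. Expanding the convolutions shows that (\ref{piece}) equals
$$\frac1{p(n)}\sum_{0\leq i<k\leq j}y(i)\,y(j)\,\big[w(n+\ell-j)\,w(\ell-1-i)-w(n+\ell-i)\,w(\ell-1-j)\big].$$
If $j\geq\ell$, the second product in the bracket vanishes. These terms add up to a positive multiple of the second function in (\ref{efron}). If $j<\ell$, the bracket is a telescoping sum, and after division by $p(n)$ it equals
$$w(\ell-1-i)\,w(\ell-1-j)\ \frac{w(n)}{p(n)}\sum_{a=\ell-j}^{\ell-i-1}d_a(n).$$
This is nonincreasing by Fact IV and (\ref{efron}). Lemma \ref{lem:shift} follows, and the proof of Theorem \ref{thm:tail} is complete. \qed

\section{The lower bound: means below $N$}

By Example \ref{ex}, Theorem \ref{thm:tail} and Fact III, the following proposition completes the proof of Theorem \ref{thm:main}.

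\begin{prop}\label{prop:B}
Let $1\leq m<N$. No member of $\cS_N$ with mean $\mu\leq(1+\frac1N)\,m$ is $m$-deficient.
\end{prop}

We will attach Poisson tails to the summands, so that the results of Section \ref{sec:large} apply. Removing the tails again increases the mass at $m$ and decreases the mean. To compare these two effects, define
$$F_k(a,x)=\int_a^x\min\Big\{1-\frac{k}{k+1}\cdot\frac az,\ \frac12\Big\}\,dz\qquad\text{for }0<a\leq x.$$
We have $F_k(a,x)=aF_k(1,x/a)$, and $F_k(1,\cdot)$ is convex and continuously differentiable. So $F_k$ is jointly convex and homogeneous of degree one, hence subadditive. It is also nonincreasing in $k$. The next lemma is proved in Section \ref{sec:trunc}.

\begin{lemma}\label{lem:trunc}
Let $k\geq2$ be an integer. Let $Y$ be ULC with full support, mean $x$ and ratio function $r_Y$. If $r_Y(k)\leq x\leq k$, then
$$-\log\PP\{Y\leq k\}\geq F_k\big(\EE[Y\mid Y\leq k],\,x\big).$$
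\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:B}]
Suppose that $X=\sum_iX_i\in\cS_N$ is $m$-deficient, with $\mu\leq(1+\frac1N)m$. Let $X_i$ have mass function $p_i$, ratio function $r_i$ and mean $\mu_i$. We may assume that $\mu_i>0$. For $\theta\in[0,1]$, let $Y_i$ be independent ULC variables with ratio functions
$$\tilde r_i(n)=\max\{r_i(n),\rho_i\},\qquad\text{where }\rho_i=\theta\,r_i(m).$$
Let $\tilde p_i$ and $\nu_i$ be the mass function and mean of $Y_i$, and let $\tilde p$ and $\nu$ be those of $\sum_iY_i$. Then $\nu_i\geq\mu_i$, and $\nu$ is a continuous function of $\theta$ that equals $\mu$ at $\theta=0$.

Since $\tilde r_i=r_i$ on $\{0,\dots,m\}$, there are constants $A_i>0$ with $\tilde p_i=A_ip_i$ on $\{0,\dots,m+1\}$. Hence $\tilde p=p\prod_iA_i$ on that set. In particular, the ratio function of $\sum_iY_i$ at $m$ is still $r(m)\leq m+1$. We can choose $\theta$ so that
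\begin{equation}\label{stop}
\nu\leq m+1\qquad\text{and}\qquad \tilde p(m)\geq q_\nu(m).
\end{equation}
Indeed, if $\nu=m+1$ for some $\theta$, then Fact I gives (\ref{stop}). Otherwise take $\theta=1$. Then $\sum_iY_i\in\cT_m$, and Proposition \ref{prop:A} gives (\ref{stop}).

We next show that, for each $i$,
\begin{equation}\label{each}
-\log A_i\geq F_N(\mu_i,\nu_i).
\end{equation}
If $\rho_i=0$, both sides vanish. Otherwise $Y_i$ has full support. The function
$$h(n)=\frac{A_i\,p_i(n)}{\tilde p_i(n)}=\prod_{j<n}\frac{r_i(j)}{\tilde r_i(j)}$$
is nonincreasing, with $h(m+1)=1$ and $h(N+1)=0$. So the numbers $\alpha_k=h(k)-h(k+1)$, for $m+1\leq k\leq N$, are nonnegative and add up to $1$. If $\alpha_k>0$, then $r_i(k)<\tilde r_i(k)$, and therefore
$$\tilde r_i(k)=\rho_i\leq\EE[\tilde r_i(Y_i)]=\nu_i\leq m+1\leq k.$$
Thus Lemma \ref{lem:trunc} applies to $Y_i$ for each such $k$. The law of $X_i$ is the mixture of the laws of $Y_i$ given $Y_i\leq k$, with weights $\alpha_k\PP\{Y_i\leq k\}/A_i$. By convexity and $F_N\leq F_k$,
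$$e^{F_N(\mu_i,\nu_i)}\leq\sum_k\frac{\alpha_k\,\PP\{Y_i\leq k\}}{A_i}\,e^{F_k(\EE[Y_i\mid Y_i\leq k],\,\nu_i)}\leq\sum_k\frac{\alpha_k}{A_i}=\frac1{A_i}.$$
This is (\ref{each}).

For $\mu\leq z\leq\nu$, we have $1-m/z\leq\frac1{m+1}\leq\frac12$. Also $m\geq\frac N{N+1}\mu$ by hypothesis. So (\ref{logq}) gives $\log\big(q_\mu(m)/q_\nu(m)\big)\leq F_N(\mu,\nu)$. By (\ref{stop}), (\ref{each}) and subadditivity,
$$\log p(m)=\log\tilde p(m)-\sum_i\log A_i\geq\log q_\nu(m)+F_N(\mu,\nu)\geq\log q_\mu(m).$$
This contradicts deficiency.
\end{proof}

\subsection{A Truncation Inequality}\label{sec:trunc}

We finish by proving Lemma \ref{lem:trunc}.

\head{Fact V} It is enough to prove the lemma for $Z\sim\mathrm{Pois}(x)$.

\begin{proof}
Let $a_Y=\EE[Y\mid Y\leq k]$ and $b_Y=\EE[Y\mid Y>k]$, and define $a_Z$ and $b_Z$ likewise. Then
\begin{equation}\label{lever}
x-a_Y=\frac{\PP\{Y>k\}}{\PP\{Y\leq k\}}\,(b_Y-x),
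\end{equation}
and the same identity holds for $Z$. The density $g(n)=\PP\{Y=n\}/q_x(n)$ is log-concave. It is nonincreasing for $n\geq k$, because $r_Y(k)\leq x$. Hence $x<b_Y\leq b_Z$.

We claim that $a_Y\geq a_Z$. Let $\bar g=\EE[g(Z)\mid Z\leq k]$. If $g(k)\geq\bar g$, then $\{n\leq k:g(n)\geq\bar g\}$ is an interval ending at $k$. So $\EE[Z(g(Z)-\bar g)\mid Z\leq k]\geq0$, which is the claim. If $g(k)<\bar g$, then $\EE[g(Z)\mid Z>k]<\bar g$. The ratio of probabilities in (\ref{lever}) is then smaller for $Y$ than for $Z$, and the claim follows again.

The function
$$\psi(a)=\log\Big(1+\frac{x-a}{b_Z-x}\Big)-F_k(a,x)$$
is concave on $(0,x]$, and $\psi(x)=0$. By (\ref{lever}), the lemma for $Z$ says that $\psi(a_Z)\geq0$. This implies $\psi(a_Y)\geq0$, and so
$$-\log\PP\{Y\leq k\}=\log\Big(1+\frac{x-a_Y}{b_Y-x}\Big)\geq\log\Big(1+\frac{x-a_Y}{b_Z-x}\Big)\geq F_k(a_Y,x).\qedhere$$
\end{proof}

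From now on, regard
$$\eta=-\log\PP\{Z\leq k\},\qquad B=\PP\{Z=k\mid Z\leq k\},\qquad a=a_Z=x(1-B)$$
as functions of $x\in(0,k]$. Put $v=k-a$ and $u=-\log(1-B)$. Direct differentiation gives $\eta'=B$ and $xB'=Bv$. Keeping only the first term of the minimum in $F_k$, we get
$$F_k(a,x)\leq\bar F:=x\Big(B-\frac k{k+1}\,(1-B)\,u\Big).$$
Both $\eta$ and $\bar F$ tend to $0$ as $x\to0$, and
$$(\eta-\bar F)'=\frac k{k+1}\Big(u\,(1-B-Bv)-\frac{Bv}k\Big).$$
Since $u\geq B/(1-B/2)$, this derivative is nonnegative whenever $1-B-Bv\geq\frac vk(1-\frac B2)$, that is, whenever
\begin{equation}\label{erlang}
\frac a{kB}-1\geq\Big(1-\frac1{2k}\Big)v.
\end{equation}
Write $y=1/x$ and $(k)_j=k(k-1)\cdots(k-j+1)$. Then $\PP\{Z=k-j\mid Z\leq k\}=B\,(k)_j\,y^j$. After division by $B$, inequality (\ref{erlang}) becomes $P_k(y)\geq0$, where
$$P_k(y)=\Big(\sum_{j\geq1}(k-1)_j\,y^j\Big)\Big(\sum_{j\geq0}(k)_j\,y^j\Big)-\Big(1-\frac1{2k}\Big)\sum_{j\geq1}j\,(k)_j\,y^j.$$

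\begin{itemize}
\item \textbf{\underline{Claim I}:} $P_k(y)/y^3$ is increasing for $y>0$.

\begin{proof}
Let $c_n$ be the coefficient of $y^n$ in $P_k$. Then $c_0=0$, $c_1=-\frac12$ and $c_2=1-k$. So it suffices to show that $c_n\geq0$ for $n\geq4$. This is clear if $n>k$. For $4\leq n\leq k$,
$$\frac{c_n}{(k)_n}=\sum_{j=1}^n\frac{(k-1)_j}{(k-n+j)_j}-n+\frac n{2k}.$$
The term $j=n$ equals $1-n/k$. A term with $j<n$ is a product of $j$ factors, each at least $1+(n-1-j)/k$, so it is at least $1+j(n-1-j)/k$. Summing, we get $c_n/(k)_n\geq\big(\binom n3-\frac n2\big)/k>0$.
\end{proof}

\item \textbf{\underline{Claim II}:} $P_k(1/k)\geq0$ for $k\geq3$.

\begin{proof}
Let $t_j=(k)_j/k^j$, so that $Q=\sum_{j\geq1}t_j$ is Ramanujan's $Q$-function. From $jt_j=k(t_j-t_{j+1})$ we get $\sum_jjt_j=k$. Hence
$$P_k(1/k)=(Q-1)(Q+1)-\Big(k-\frac12\Big)=Q^2-k-\frac12.$$
Now $Q^2-k=\sum_{i,j\geq1}(t_it_j-t_{i+j-1})$, and every term is nonnegative because $(t_j)$ is log-concave with $t_1=1$. Keep only the terms with $i=2$ or $j=2$. Since $t_2t_j-t_{j+1}=(j-1)t_j/k$, this gives
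$$Q^2-k\geq\frac{2(k-Q)-t_2}k.$$
Suppose that $Q^2<k+\frac12$. Then $2Q+t_2<2\sqrt{k+1/2}+1-\frac1k\leq\frac{3k}2$ for $k\geq3$. The last display now gives $Q^2-k>\frac12$, a contradiction.
\end{proof}
\end{itemize}

For $k\geq3$, the two claims show that (\ref{erlang}) holds on all of $(0,k]$. Hence $\eta\geq\bar F\geq F_k(a,x)$.
\vskip2mm
For $k=2$, we need both terms of the minimum. Here $P_2(y)=2y^3-y^2-y/2$, so (\ref{erlang}) holds for $x\leq\sqrt5-1=1.236\ldots$ We have $F_2(a,x)=\bar F$ as long as $B\leq\frac14$, that is, for $x\leq x_0=(1+\sqrt7)/3=1.215\ldots$ Thus the continuously differentiable function $\eta-F_2(a,x)$ has nonnegative derivative on $(0,x_0]$. For $x\geq x_0$,
$$F_2(a,x)=\frac{x-a}2-Ca,\qquad\text{where } C=\frac23\log\frac43-\frac16>0.$$
Substituting $a=(x+x^2)/(1+x+x^2/2)$, we find
$$\Big(1+x+\frac{x^2}2\Big)^2\,\frac d{dx}\big(\eta-F_2(a,x)\big)=\frac{x^2(x^2-2)}8+C\Big(1+2x+\frac{x^2}2\Big).$$
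The right-hand side increases for $x\geq1$, and we have just seen that it is nonnegative at $x_0$. Hence $\eta\geq F_2(a,x)$ on $(0,2]$. This proves Lemma \ref{lem:trunc}, and with it Theorem \ref{thm:main}. \qed

\end{document}
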